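# THE PRICE OF SAMPLING IN STAGES FOR FIXED-WIDTH CONFIDENCE BANDS FOR SEMICONVEX DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the loss of efficiency when a confidence band of half-width $\varepsilon$ for a density must be built from $k$ stages of sampling. Coverage is guaranteed under a known one-sided bound $f''\ge -L$. At each density above a fixed positive level, the expected sample size is compared with the least attainable sequentially at that density. On an interval we find the optimal worst-case ratio up to constants, uniformly in $k$. For convex densities it is $\varepsilon^{-2/(3^k-1)}$. A bounded ratio takes $\log_3\log(1/\varepsilon)+O(1)$ stages on an interval, and $\log_6\log(1/\varepsilon)+O(1)$ stages on the circle when $L>0$.

*Key words and phrases.* Density estimation, confidence band, multistage sampling, expected sample size, lower bound, convexity.

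## 1. Introduction.

Suppose that independent observations $X_1,X_2,\dots$ with unknown density $f$ are available, and that $f$ must be determined to within $\pm\varepsilon$ throughout $[0,1]$. Sequential intervals for one value of $f$ go back to Carroll (1976) and Stute (1983). Martinsek (1993) obtained a band by sampling in two stages. Xu and Martinsek (1995) gave a fully sequential band, partly on the ground that two stages tend to be less efficient. Their result concerns asymptotic coverage at a fixed, positive, twice differentiable $f$, and their sample size has order

$$(\varepsilon^{-2}\log\varepsilon^{-1})^{1/(1-\delta)},\qquad \tfrac15<\delta<\tfrac12 .\tag{1.1}$$

We ask how far the sample size can be reduced, and how many stages the reduction requires. For a normal mean very few are needed. A version of the two-stage rule of Stein (1945) is first-order efficient with a pilot sample of negligible size [Mukhopadhyay (1980)], and three stages give second-order efficiency [Hall (1981)]. For the bands considered here, no bounded number of stages gives even the right order of magnitude uniformly.

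Fix $0<\alpha<\frac12$, $L\ge0$, $0<\eta\le1$ and $0<\beta\le\frac16$, and put $J=(-\eta,1+\eta)$. Let $\mathcal F$ be one of the following classes:

(A.1) (*interval case*) all densities on $\mathbb R$ for which $f(x)+Lx^2/2$ is convex on $J$;

(A.2) (*circular case*, with $L>0$ and $\eta=1$) all densities on $\mathbb R/\mathbb Z$ whose periodic extension has the same property.

Let $\mathcal F_\beta=\{f\in\mathcal F:f\ge\beta\text{ on }J\}$. No upper bound on $f''$ is assumed. Some prior restriction is needed for guaranteed coverage, because a narrow smooth spike is almost invisible in a sample of given size; compare Donoho (1988) and Low (1997).

A *procedure* consists of a finite stopping time $T$ and an estimate $\tilde f$ based on $X_1,\dots,X_T$. Both may use an independent randomizing variable $U$. With $\|\cdot\|$ the supremum norm on $[0,1]$, the procedure is *honest* if

$$P_f\{\|\tilde f-f\|\le\varepsilon\}\ge1-\alpha\qquad\text{for all }f\in\mathcal F .$$

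It has *$k$ stages* if there are $0=T_0\le T_1\le\dots\le T_k=T$ such that $T_j$ is determined by $U,X_1,\dots,X_{T_{j-1}}$. Let $n^*(f)$ be the infimum of $E_fT$ over all honest procedures, including those tailored to $f$. Define

$$\rho_k=\inf_{\text{honest, }k\text{ stages}}\ \sup_{f\in\mathcal F_\beta}\frac{E_fT}{n^*(f)},\qquad D=\frac{\sup_{\mathcal F_\beta}n^*}{\inf_{\mathcal F_\beta}n^*},\qquad \nu=\varepsilon^{-5/2}\log\varepsilon^{-1}.$$

Bands under shape restrictions, for fixed sample sizes, were studied by Hengartner and Stark (1995) and Dümbgen (2003). The function-by-function benchmark follows Cai, Low and Xia (2013). The closest work is Simchowitz, Jamieson, Suchow and Griffiths (2018), on convex regression to a prescribed uniform accuracy. They obtain function-specific bounds that match up to logarithms when the design is chosen sequentially, and a lower bound for passive designs. We borrow their use of bisection and of chord alternatives. None of these papers studies the number of stages. Our stage-by-stage lower bound is patterned on arguments for batched bandits [Perchet, Rigollet, Chassang and Snowberg (2016); Gao, Han, Ren and Zhou (2019)].

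Our approach is to determine how well $n$ observations can forecast the number $N$ that will finally be needed. Informally, a corner of $f$ requires $N\approx\varepsilon^{-3}$, while $n$ observations resolve it only to within $d\approx n^{-1/3}$. If the corner is rounded over a length $d$, the requirement falls to about $n^{1/6}N^{5/6}$. If it lies at distance $d$ outside $[0,1]$, the requirement falls further, to $n^{1/3}N^{2/3}$. The main result shows that these two ambiguities determine the price of $k$ stages.

**THEOREM 1.** *Let $q=3$ under* (A.1) *and $q=6$ under* (A.2), *and put $\gamma_k=(q-1)/(q^k-1)$. There are positive $c,C,\varepsilon_0$, depending only on $\alpha,L,\eta,\beta$, such that for all $\varepsilon\le\varepsilon_0$ and all $k\ge1$,*

$$cD^{\gamma_k}\le\rho_k\le CD^{\gamma_k}\qquad\text{under (A.1)},\tag{1.2}$$

$$\frac{cD^{\gamma_k}}{1+\gamma_k\log D}\le\rho_k\le CD^{\gamma_k}\qquad\text{under (A.2)}.\tag{1.3}$$

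*In both cases $c\varepsilon^{-1/2}/\log\varepsilon^{-1}\le D\le C\varepsilon^{-1}$. The upper order is attained under* (A.1) *with $L=0$, and the lower order under* (A.2).

Since $\log D\asymp\log\varepsilon^{-1}$, the following is immediate.

**COROLLARY 1.** *Under either assumption, $\rho_{k(\varepsilon)}$ stays bounded as $\varepsilon\to0$ if and only if $k(\varepsilon)-\log_q\log\varepsilon^{-1}$ is bounded below.*

The least favorable densities in Theorem 1 vary with $\varepsilon$. The weakness of two stages is also visible at a fixed smooth density.

**THEOREM 2.** *Under either assumption, let $f\in\mathcal F_\beta$ have a bounded second derivative on a neighborhood of $[0,1]$, with $f''+L$ bounded away from zero on some subinterval of $[0,1]$. Then the following hold for small $\varepsilon$, with constants that may also depend on $f$.*

(i) *$n^*(f)\asymp\nu$. An honest procedure with $\lceil\log_q\log\varepsilon^{-1}\rceil$ stages, not depending on $f$, has $T_1=o(\nu)$ and $E_fT=O(\nu)$.*

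(ii) *If $\varepsilon\le\theta\le1$, every honest two-stage procedure with $T_1\le\theta\nu$ has $E_fT\ge c\,\theta^{-1/5}\nu$.*

Thus, when $L$ is known, (1.1) can be lowered to $\nu$ with guaranteed coverage, and no further. Two stages with a negligible pilot cannot reach this order.

Sections 2 and 3 contain the proofs. Section 4 gives examples.

## 2. Some lemmas.

We first introduce an explicit quantity $N(f)$, which will turn out to have the order of $n^*(f)$. Lemma 1 lists its properties. Lemmas 2 and 3 show that order $N(f)$ observations are necessary, and Lemma 4 shows that they suffice. Lemmas 5 and 6 analyze a forecast of $N(f)$.

Throughout, $c$ and $C$ are positive constants depending only on $\alpha,L,\eta,\beta$, and $\varepsilon$ is small in terms of these. Unsubscripted constants may change from line to line.

For $f\in\mathcal F$ put $F(x)=f(x)+Lx^2/2$, and let $\mu=F''$, a nonnegative measure on $J$. The function $F$ is nonnegative and has integral at most $C$ over $J$. Its value at a point is at most its average over any interval centered there. Hence $F\le C$ on $(-3\eta/4,1+3\eta/4)$, and its slopes are bounded on $J'=[-\eta/2,1+\eta/2]$. So there is a constant $B\ge1$ with $f\le B$ on $J'$ and $\mu(J')\le B$.

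Fix a power of two $w_0\le\min\{\eta/8,1/(200B)\}$. A *cell* is an interval $[iw,(i+1)w]\subset[0,1]$ with $i$ an integer and $w\in\{w_0,w_0/2,\dots\}$. The cells form binary trees whose *roots* have length $w_0$. Write $jI$ for the concentric $j$-fold dilate of $I$. In the circular case, intervals and the functions supported on them are read modulo 1.

Fix a $C^2$ function $\psi$ with $0\le\psi\le1$, equal to 1 on $[-\frac32,\frac32]$ and to 0 off $(-\frac52,\frac52)$. For a cell $I$ with center $x_I$ and length $w$, put

$$\psi_I(x)=\psi((x-x_I)/w),\qquad M(I)=\int\psi_I\,d\mu .$$

If $I\subset I'$, then $\psi_I\le\psi_{I'}$. At any point, at most five of the $\psi_I$ of a given length are nonzero. Therefore

$$\mu(3I)\le M(I)\le\mu(5I)\le B,\qquad M(I)\le M(I')\ \text{ if }I\subset I',\qquad \sum_{I\subset I',\,|I|=w}M(I)\le5M(I').\tag{2.1}$$

From $n$ observations, $\hat M(I)=n^{-1}\sum_1^n\psi_I''(X_i)+L\int\psi_I$ is unbiased for $M(I)$. The summands are bounded by $Cw^{-2}$ and have variance at most $Cw^{-3}$. By Bernstein's inequality,

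$$P_f\{|\hat M(I)-M(I)|\ge s\}\le2\exp(-cns^2w^3),\qquad 0<sw\le B.\tag{2.2}$$

Let $m(s,w)$ be the number of cells of length $w$ with $M(I)\ge s$. Define

$$H=H_\varepsilon(f)=\max\Big\{1,\ \max_w\frac{\log(1+m(\varepsilon/w,w))}{w}\Big\},\qquad N=N(f)=\varepsilon^{-2}H,\qquad n_0=\inf_{\mathcal F_\beta}N .$$

Finally, put $v(s,w)=1/w$ in the interval case and $v(s,w)=\{s/(\varepsilon w)\}^{1/2}$ in the circular case, and let $H_0=v(1,1)$.

**LEMMA 1.** *Let $f\in\mathcal F$.*

(a) *$H_{2\varepsilon}\le H_\varepsilon\le CH_{2\varepsilon}$ and $H_\varepsilon\le C/\varepsilon$.*

(b) *If $s\ge\varepsilon/(4w)$, then $v(s,w)\log(1+m(s,w))\le CH$.*

(c) *$\varepsilon^{-2}\le n_0\le C\nu$, and $n_0=\varepsilon^{-2}$ if $L=0$. In the circular case $N(f)\ge c\nu$. In both cases $H\ge cH_0$.*

PROOF. (a) The first inequality is clear. For $w<w_0$, passing to parents gives $m(\varepsilon/w,w)\le2m(2\varepsilon/(2w),2w)$. The term $w=w_0$ is bounded, so the second inequality follows. The third follows from $m(\varepsilon/w,w)\le Cw/\varepsilon$, a consequence of (2.1).

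(b) In the interval case the left side is at most $H_{\varepsilon/4}$. In the circular case put $y=1/v(s,w)\le2w$, and choose a cell length $h\le w$ with $y/2\le h\le y$. If $M(I)\ge s$, one of the $5w/h$ cells of length $h$ in $5I$ has $\mu$-measure at least $sh/(5w)\ge\varepsilon/(20h)$. Each such cell serves at most five $I$. Hence $m(s,w)\le5m(\varepsilon/(20h),h)$, and the left side is at most $5H_{\varepsilon/20}$. Now use (a).

(c) If $f$ is constant on $J$, then $M(I)\le5Lw$. Since always $m(s,w)\le1/w$, this gives the statements about $n_0$.

In the circular case $\mu$ has total mass $L$. Take a cell length $w\asymp\varepsilon^{1/4}$. The cells of this length with $M(I)\ge Lw/2$ together carry mass at least $L/2$. If there are at least $w^{-1/2}$ of them, (b) gives $H\ge c\varepsilon^{-1/2}\log\varepsilon^{-1}$. Otherwise one of them has $M(I)\ge Lw^{1/2}/2$, and (b) gives the stronger bound $H\ge c\varepsilon^{-1/2}w^{-1/4}$. The last assertion follows. □

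Our alternatives have the form $g_\varphi=(f+\varphi)/(1+\int\varphi)$. Here $\varphi\ge0$ is bounded, and in the interval case it vanishes off $J$. If $F+\varphi$ is convex on $J$, then $g_\varphi\in\mathcal F$, since

$$g_\varphi''+L\ \ge\ (\mu+\varphi'')\Big/\Big(1+\int\varphi\Big).\tag{2.3}$$

The next lemma is the usual second-moment bound for mixtures.

**LEMMA 2.** *Let $f\in\mathcal F_{\beta/2}$. Let $\varphi$ be random with finitely many values, and let $\varphi^\circ$ be an independent copy. The total variation distance $\Delta_n$ between $P_f^n$ and the mixture $EP^n_{g_\varphi}$ satisfies*

$$\Delta_n^2\le E\exp\Big(\frac{2n}\beta\int\varphi\varphi^\circ\Big)-1 .$$

PROOF. The chi-square divergence bounds $\Delta_n^2$ and equals $E(\int g_\varphi g_{\varphi^\circ}/f)^n-1$. With $a=\int\varphi$ and $a^\circ=\int\varphi^\circ$,

$$\int\frac{g_\varphi g_{\varphi^\circ}}f=\frac{1+a+a^\circ+\int\varphi\varphi^\circ/f}{(1+a)(1+a^\circ)}\le1+\frac2\beta\int\varphi\varphi^\circ.\qquad\square$$

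**LEMMA 3.** *Put $p=\frac12-\alpha$. There is $c_1>0$ such that every honest procedure satisfies $P_f\{T>c_1N(f)\}\ge p$ for all $f\in\mathcal F_{\beta/2}$.*

PROOF. Let $n=\lfloor c_1N\rfloor$. Suppose every $g_\varphi$ lies in $\mathcal F$ and has $\|g_\varphi-f\|>2\varepsilon$. The event $\{T\le n,\|\tilde f-f\|\le\varepsilon\}$ depends only on $U,X_1,\dots,X_n$, and has probability at most $\alpha$ under each $g_\varphi$. So $P_f\{T\le n\}\le2\alpha+\Delta_n$, and it is enough to arrange $\Delta_n\le p$. By Lemma 1(a), $N\le C\varepsilon^{-2}H_{16\varepsilon}$.

If $H_{16\varepsilon}=1$, we are in the interval case by Lemma 1(c). Take $\varphi(x)=32\beta^{-1}\varepsilon\max(x,0)$ on $J$. Then $16\varepsilon/\beta\le\int\varphi\le1$, so $f(0)-g_\varphi(0)\ge4\varepsilon$. Also $n\int\varphi^2\le Cc_1$, and Lemma 2 gives $\Delta_n\le p$ for small $c_1$.

Otherwise $H_{16\varepsilon}=w^{-1}\log(1+m)$, where $m\ge1$ cells of length $w$ have $M(I)\ge16\varepsilon/w$. Select at least $m/13$ of them whose dilates $7I$ do not overlap. For each, scale down the restriction of $\mu$ to $5I$ to obtain a measure $\xi_I\le\mu$ of mass $16\varepsilon/w$. Let $\varphi_I$ be continuous, vanish off $7I$, and satisfy $\varphi_I''=-\xi_I$ inside $7I$. Its slope jumps upward at the ends of $7I$, so $F+\varphi_I$ is convex.

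The Green function of $7I$ is at most $7w/4$, and is at least $w/2$ on $\{x_I\}\times5I$. Thus $0\le\varphi_I\le28\varepsilon$ and $\varphi_I(x_I)\ge8\varepsilon$, which gives

$$g_{\varphi_I}(x_I)-f(x_I)\ge\tfrac12(8\varepsilon-196\varepsilon wB)>2\varepsilon .$$

Choose $\varphi$ uniformly among the $\varphi_I$. For small $c_1$, Lemma 2 yields

$$\Delta_n^2\le\frac{13}m\big(e^{Cn\varepsilon^2w}-1\big)\le\frac{13}m\big((1+m)^{Cc_1}-1\big)\le13Cc_1\le p^2.\qquad\square$$

**LEMMA 4.** *There are a constant $C_1$ and, for each $n$, an estimate $\tilde f_n$ based on $n$ observations, such that $P_f\{\|\tilde f_n-f\|>\varepsilon\}\le\alpha/2$ whenever $f\in\mathcal F$ and $n\ge C_1N(f)$.*

PROOF. Starting from the roots, bisect a cell $I$ whenever $|I|\hat M(I)>\varepsilon$ and $|I|\ge\varepsilon/(2B)$. This ends in a partition of $[0,1]$. The statistic

$$\hat F_w(x)=(nw)^{-1}\#\{i:|X_i-x|\le w/2\}+Lx^2/2+Lw^2/24$$

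is unbiased for the average of $F$ over $[x-w/2,x+w/2]$. On a cell of the partition with length $w$, interpolate $\hat F_w$ linearly between the endpoints and subtract $Lx^2/2$. This defines $\tilde f_n$.

Call a cell $I$ of length $w$ *accurate* if $w|\hat M(I)-M(I)|\le\varepsilon/2$ and $\hat F_w$ is within $\varepsilon/4$ of its mean at both endpoints. By (2.2) and Bernstein's inequality, this fails with probability at most $6\exp(-cn\varepsilon^2w)$.

Let $\mathcal T$ be the nonrandom family consisting of the roots and the children of all cells with $|I|M(I)\ge\varepsilon/2$. By Lemma 1(a), it has at most $2(e^{CwH}-1)$ members of length $w<w_0$, and hence none unless $wH\ge c$. The probability that some member is inaccurate is therefore at most

$$Ce^{-cC_1}+12\sum_{w:\,wH\ge c}e^{(C-cC_1)wH}.$$

This is below $\alpha/2$ for large $C_1$.

Suppose all members of $\mathcal T$ are accurate. By induction, every cell examined belongs to $\mathcal T$. An accurate cell with $|I|\hat M(I)>\varepsilon$ automatically has $|I|\ge\varepsilon/(2B)$, so every cell of the partition has $wM(I)\le3\varepsilon/2$. At its endpoints, averaging changes $F$ by at most $w\mu(3I)/8$. Linear interpolation changes $F$ by at most $w\mu(I)/4$. The total error is at most $\frac38\cdot\frac32\varepsilon+\frac14\varepsilon<\varepsilon$. □

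We now define the forecast, based on any number $n\ge1$ of observations. For a cell length $w$ and $u\in\{1,2,4,\dots\}$ put

$$s=\max\Big\{\frac{\varepsilon}{2w},\ A\Big(\frac u{nw^3}\Big)^{1/2}\Big\},\qquad V(w,u)=u\,v(s,w),$$

where the constant $A$ is fixed in the next proof. A cell of length $w$ *survives* if $\hat M\ge s$ at that cell and at all its ancestors. The pair $(w,u)$ is *active* if $s\le B$ and at least $2^{u-1}$ cells of length $w$ survive. Let $\hat H$ be the largest of $H_0$ and the values $V(w,u)$ over active pairs, and put $\hat N=\varepsilon^{-2}\hat H$.

**LEMMA 5.** *$E_f\hat N\le CN(f)$ for all $f\in\mathcal F$ and $n\ge1$.*

PROOF. Fix a pair with $s\le B$, and write $V(w,u)=\lambda H$. Call a cell *heavy* if $M\ge s/2$. Let $r\in\{1,2,4,\dots\}$ with $rw\le w_0$. Since $v(s/2,rw)\ge v(s,w)/(2r)$, Lemma 1(b) shows that at most $\exp(C_2ru/\lambda)-1$ cells of length $rw$ are heavy.

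Suppose $\lambda\ge4C_2$. Then fewer than $2^{u-1}$ cells of length $w$ are heavy. If the pair is active, some survivor is not heavy. Let $I$ be the largest nonheavy cell containing that survivor. Then $\hat M(I)-M(I)\ge s/2$, and $I$ is a root or the child of a heavy cell.

There are at most $Ce^{ru}$ such candidate cells of length $rw$, and none unless $ru\ge c\lambda$. For $rw<w_0$ this follows from the count of heavy cells. For $rw=w_0$ it follows from $v(s,w)\le CH_0/w$ and $H\ge cH_0$. By (2.2), we can fix $A$ so that each candidate has $\hat M-M\ge s/2$ with probability at most $2e^{-3ru}$. Consequently

$$P_f\{(w,u)\text{ is active}\}\le C\sum_{r:\,ru\ge c\lambda}e^{-2ru}\le Ce^{-u-c\lambda}.$$

For fixed $u$, halving $w$ at least doubles $\lambda$. Hence

$$E_f\hat H\le H_0+4C_2H+CH\sum_ue^{-u}\sum_w\lambda e^{-c\lambda}\le CH.\qquad\square$$

**LEMMA 6.** *For $f\in\mathcal F$, $n\ge1$ and $t\ge1$, with probability at least $1-e^{-t}$,*

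$$\hat N\ge c\,t^{-2}\min(1,n/N)^{1/q}N .$$

PROOF. Put $a=\min(1,n/N)$. Let $r$ be the power of two in $[Kta^{-1/3},2Kta^{-1/3})$, where $K$ is a large constant chosen below.

If $H/r\le C$, then $a^{1/3}H\le Ct$, and also $a^{1/6}H\le(CtH)^{1/2}\le Ct\varepsilon^{-1/2}$. The claim then follows from $\hat H\ge H_0$. We may therefore assume that $H/r$ exceeds a large constant. In particular, $H=\ell/h$, where $\ell=\log(1+m)$ and $m\ge1$ cells of length $h$ have $M\ge\varepsilon/h$. Call these cells *marked*. Note that

$$n\varepsilon^2hr^3\ge a\ell r^3\ge K^3t^3\ell .$$

We shall find $w,u,\sigma$ such that at least $2^{u-1}$ cells of length $w$ have $M\ge\sigma$, and

$$\sigma\ge\varepsilon/w,\qquad n\sigma^2w^3\ge cK^3t^3u,\qquad u/w\ge cH/r,\tag{2.4}$$

with $c$ independent of $K$. Divide the line into dyadic intervals of length $rh$.

Suppose first that at least $\sqrt m$ of these contain a marked cell. Take $w=rh$ and $\sigma=\varepsilon/h$, and let $u$ be the largest power of two with $2^{u-1}\le\sqrt m$. Then $u\asymp\ell$, which gives (2.4). Also $w\le w_0$, since otherwise $\sqrt m\le1/w_0$ and $H/r=\ell/w\le C$. The required cells exist by (2.1).

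Otherwise one of the intervals contains more than $\sqrt m$ marked cells, so $r>\sqrt m$. Let $b$ be the power of two in $(m^{1/8}/2,m^{1/8}]$, and take $w=rh/b\ge h$ and $u=1$. Since $b\ge c\ell$, we have $1/w\ge cH/r$, and in particular $w\le w_0$. Some cell of length $w$ contains at least $\sqrt m/b\ge b^3$ marked cells. By (2.1) it has $M\ge\sigma:=\max(1,b^3/5)\,\varepsilon/h$. Then $n\sigma^2w^3\ge n\varepsilon^2hr^3/25$, and (2.4) holds again.

For large $K$, (2.4) gives $s\le\sigma/2\le B$. By (2.1) and (2.2), the probability that one of $2^{u-1}$ specified cells with $M\ge\sigma$ fails to survive is at most

$$2^u\sum_{i\ge0}\exp(-c\,8^iK^3t^3u)\le e^{-t}.$$

Outside this event, $\hat H\ge V(w,u)$. Since $V(w,u)\ge u/(2w)\ge ca^{1/3}H/t$, this proves the lemma in the interval case, and in the circular case when $a=1$. In the remaining case $n\varepsilon^2=aH$, so

$$V(w,u)\ge A^{1/2}(u/w)^{5/4}(n\varepsilon^2)^{-1/4}\ge c\,t^{-5/4}a^{1/6}H.\qquad\square$$

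## 3. Proofs of the theorems.

**PROOF OF THEOREM 1.** Put $D_0=\varepsilon^{-3}/n_0$ and $k_0=\lceil\log_q\log\varepsilon^{-1}\rceil$. By Lemma 1(c), $D_0\ge1$ and $D_0$ has the orders asserted for $D$. In particular, $D_0^{\gamma_{k_0}}\le C$. Until the last step, assume $k\le k_0$.

*Step 1: the upper bound.* Let $R=KD_0^{\gamma_k}$, with $K$ a large constant, and put $\hat N_0=n_0$. At stage $j=1,\dots,k$ take

$$n_j=\lceil R\,2^{j-k}\hat N_{j-1}\rceil$$

new observations. For $j<k$, compute the forecast $\hat N_j$ from this batch alone. From the last batch compute the estimate of Lemma 4. By Lemma 5, applied conditionally on the earlier batches,

$$E_fT\le k+CRN(f)\sum_{j\le k}2^{j-k}\le CRN(f),\qquad f\in\mathcal F_\beta.\tag{3.1}$$

To check honesty, let $f\in\mathcal F$ and $y_j=\log(N/n_j)$. By Lemma 1(a), $y_1\le\log D_0-\log R+Ck$. Apply Lemma 6 conditionally to batch $j<k$, with $t=k-j+\log(2/\alpha)$. With probability at least $1-\alpha/2$,

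$$y_j\le q^{-1}\max(y_{j-1},0)-\log R+C(k-j+1),\qquad2\le j\le k.$$

If $y_j\le0$ for some $j<k$, iteration from the last such $j$ gives $y_k\le C-\log R$. If not, iteration from $j=1$ gives

$$y_k\le q^{1-k}(\log D_0-\gamma_k^{-1}\log R)+C.$$

In either case $y_k\le C-\log K$, with $C$ independent of $k$ and $K$. For large $K$ this means $n_k\ge C_1N$, so the procedure is honest by Lemma 4.

Taking $k=k_0$ in (3.1) and using Lemma 3, we obtain

$$n^*(f)\asymp N(f)\qquad\text{uniformly on }\mathcal F_\beta.\tag{3.2}$$

*Step 2: reduction of the lower bound.* Consider an honest $k$-stage procedure with $E_fT\le RN(f)$ on $\mathcal F_\beta$, where now $R\ge1$ is arbitrary. In the interval case put $R'=R$ and $s=1/(6k)$. In the circular case put $R'=R(1+\log R)$ and $s=\min(L,1)$. Let $N_*=s\varepsilon^{-3}$.

Let $K$ be a new large constant. The constants in Steps 3 and 4 will not depend on it. Define

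$$x_k=1,\qquad x_{j-1}=R'K^{k-j+1}x_j^q\quad(j=k,\dots,1).$$

Then

$$\log x_0=\sum_{j=1}^kq^{j-1}\{\log R'+(k-j+1)\log K\}\le\gamma_k^{-1}\log(K^2R').$$

We claim that $x_0\ge N_*/n_0=sD_0$. Since $s^{\gamma_k}\ge c$, the claim gives

$$R'\ge cD_0^{\gamma_k}.\tag{3.3}$$

Suppose, to the contrary, that $n_0<N_*/x_0$. Choose $f_0\in\mathcal F_\beta$ with $N(f_0)<N_*/x_0$. For $1\le j\le k$ put $d_j=(\varepsilon/s)x_j^{q/3}$. These numbers decrease. Since $x_0<s/\varepsilon$ and $k\le k_0$,

$$d_j\le(\varepsilon/s)x_0^{1/3}\le(\varepsilon/s)^{2/3}\le\varepsilon^{3/5}.\tag{3.4}$$

*Step 3: a chain of densities.* In the interval case, let $\xi_k$ put mass $s$ at each of $-d_1,\dots,-d_{k-1},0$. For $1\le j<k$, obtain $\xi_j$ by merging the last $k-j+1$ atoms at their center of gravity. Then $\xi_j$ is carried by $(-\infty,-d_j/(k-j+1)]$. Put

$$f_j(x)=\tfrac16+\int\max(y-x,0)\,\xi_j(dy),\qquad x\in J .$$

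This uses mass at most $7/12$. Spread the rest uniformly over $[3,4]$. Merging preserves mass and first moment, so on $J$ the difference $f_j-f_k$ vanishes off $[-d_j,0]$.

In the circular case, put $f_k(x)=1-\frac s2(x^2-x+\frac16)$ on $[0,1]$. For $1\le j<k$, let $f_j(x)$ be the average of $f_k$ over $[x-d_j,x+d_j]$. Then $f_j''=\xi_j-s\,dx$. Here $\xi_k$ is an atom of mass $s$ at 0, and for $j<k$ the measure $\xi_j$ spreads this mass uniformly over $[-d_j,d_j]$.

In both cases $f_j\in\mathcal F_\beta$, and its measure $\mu$ is at most $L\,dx+\xi_j$. The difference $|f_j-f_k|$ is at most $(k-j+1)sd_j$ on an interval of length at most $2d_j$. It is at most $(k-j+1)sd_j^2$ on a further set of length at most 1, and is zero elsewhere. Since $f_k\ge1/6$ on these sets,

$$\int\frac{(f_j-f_k)^2}{f_k}\le C(k-j+1)^2s^2d_j^3=C(k-j+1)^2\,\frac{x_j^q}{N_*},\qquad1\le j<k.\tag{3.5}$$

The cell $[0,w]$ with $\varepsilon/s\le w<2\varepsilon/s$ contains an atom of $\xi_k$, so

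$$N(f_k)\ge cN_*.\tag{3.6}$$

We next show that

$$RN(f_j)\le C\,6^{k-j}R'(\log K)\,N_*/x_j,\qquad0\le j<k.\tag{3.7}$$

This is clear for $j=0$, so let $j\ge1$. Lengths $w$ with $5Lw\ge\varepsilon/(2w)$ contribute at most $C\nu$ to $N(f_j)$. Moreover $\nu\le CN_*/x_j$. In the interval case this follows from $N_*/x_j=\varepsilon^{-2}/d_j$ and (3.4). In the circular case it follows from $N_*/x_j>n_0\ge c\nu$.

For the remaining lengths, $M(I)\ge\varepsilon/w$ forces $\xi_j(5I)\ge\varepsilon/(2w)$. In the interval case this is possible only for the two leftmost cells, and only if $2w\ge d_j/(k-j+1)$. The contribution is at most $C(k-j+1)N_*/x_j$.

In the circular case it requires $w\ge c(\varepsilon d_j/s)^{1/2}=c\varepsilon x_j/s$, and holds for at most $C(1+d_j/w)\le Cx_j$ cells. The contribution is at most $C(1+\log x_j)N_*/x_j$. The recursion gives $\log x_j\le C6^{k-j}(1+\log R)\log K$. This proves (3.7).

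*Step 4: the procedure stops too early.* Put $b_j=N_*x_j^{-q}K^{-(k-j+1)/2}$, and define

$$E_1=\{T_1>b_1\},\qquad E_j=\{T_{j-1}\le b_{j-1},\ T_j>b_j\}\quad(2\le j\le k).$$

By Markov's inequality, (3.7) and the recursion,

$$P_{f_{j-1}}(E_j)\le RN(f_{j-1})/b_j\le C\,6^{k-j+1}K^{-(k-j+1)/2}\log K .$$

The event $E_1$ depends only on $U$. For $j\ge2$, the event $E_j$ depends only on $U$ and the first $\lfloor b_{j-1}\rfloor$ observations. Kullback–Leibler divergence is at most chi-square divergence, so Pinsker's inequality and (3.5) give

$$|P_{f_k}(E_j)-P_{f_{j-1}}(E_j)|\le C(k-j+2)K^{-(k-j+2)/4}.$$

Since $\{T>b_k\}\subset\bigcup_jE_j$,

$$P_{f_k}\{T>b_k\}\le C\sum_{i\ge1}\big(6^iK^{-i/2}\log K+iK^{-i/4}\big).$$

Choose $K$ so large that the right side is less than $p$ and, using (3.6), that $b_k=N_*K^{-1/2}\le c_1N(f_k)$. This contradicts Lemma 3, and (3.3) follows.

*Step 5: conclusion.* The density $f_k$ for $k=1$ does not involve the $d_j$, and (3.6) holds for it unconditionally. With Lemma 1(a), this shows that $\sup_{\mathcal F_\beta}N\asymp\varepsilon^{-3}$. Hence $D\asymp D_0$ by (3.2).

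For $k\le k_0$, the bounds (1.2) and (1.3) now follow from (3.1)–(3.3). In the circular case we use that $R(1+\log R)\ge cY$, with $R,Y\ge1$, implies $R\ge cY/(1+\log Y)$. For $k>k_0$, both $\rho_k$ and $D^{\gamma_k}$ lie between 1 and $C$, because $\rho_k$ is nonincreasing in $k$. □

**PROOF OF THEOREM 2.** Constants may now depend on $f$.

(i) For small $w$, all cells of length $w$ have $M(I)\le Cw$, and at least $c/w$ of them have $M(I)\ge cw$. Hence $N(f)\asymp\nu$, and (3.2) gives $n^*(f)\asymp\nu$. The procedure of Step 1 with $k=k_0$ has $E_fT=O(\nu)$ and $T_1\le1+C2^{-k_0}n_0=o(\nu)$.

(ii) By (i), we may assume that $\theta$ is below a small constant. Put $w=\kappa\theta^{-1/5}\varepsilon^{1/2}\le\kappa\varepsilon^{3/10}$, where $\kappa$ is a small constant. Let $\ell$ be the length of a subinterval on which $c\le f''+L\le C$, and put

$$G=\lfloor(\ell/w)^{1/4}\rfloor\ge\varepsilon^{-1/20}.$$

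Place $G^4$ nonoverlapping intervals of length $w$ in that subinterval, and divide them into $G$ groups of size $G^3$. Choose one interval uniformly from each group, independently. Define $\varphi$ by letting $F+\varphi$ be the chord of $F$ on each chosen interval and $F$ elsewhere. Then $0\le\varphi\le Cw^2$ and $g_\varphi\in\mathcal F_{\beta/2}$.

For $n=\lfloor\theta\nu\rfloor$ we have $nw^5\le\kappa^5\log\varepsilon^{-1}$. If $\kappa$ is small enough, Lemma 2 gives

$$\Delta_n^2\le\big(1+G^{-3}e^{Cnw^5}\big)^G-1\le(1+G^{-2})^G-1\to0 .$$

By (2.3), $g_\varphi''+L$ has an atom of mass at least $c_2w$ at the left end of each chosen interval. Let $h$ be the cell length in $[\varepsilon/(c_2w),2\varepsilon/(c_2w))$. Since $\theta$ is small, $h<w$, so these $G$ atoms lie in different cells of length $h$. Thus

$$N(g_\varphi)\ge\varepsilon^{-2}h^{-1}\log(1+G)\ge c\,\theta^{-1/5}\nu .$$

By Lemma 3, the event $\{T>c\theta^{-1/5}\nu\}$ has probability at least $p$ under every $g_\varphi$. For a two-stage procedure with $T_1\le\theta\nu$, this event depends only on $U,X_1,\dots,X_n$. Its probability under $f$ is therefore at least $p-\Delta_n\ge p/2$. □

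## 4. Examples.

Table 1 lists the powers of $1/\varepsilon$ in $\rho_k$. The first row is exact up to constants, and the second up to logarithmic factors.

**TABLE 1.** *Exponent of $1/\varepsilon$ in the price of $k$ stages*

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| Interval, $L=0$ | 1 | 1/4 | 1/13 | 1/40 |
| Circle, $L>0$ | 1/2 | 1/14 | 1/86 | 1/518 |

Both densities simulated by Xu and Martinsek (1995) satisfy the assumptions of Theorem 2. For the standard normal on $[0,1]$ take $L=0.4$. For the exponential on $[0.5,1.5]$, after a translation, take $L=0$ and $\eta=1/2$. In each case the least honest expected sample size has order $\varepsilon^{-5/2}\log\varepsilon^{-1}$. For the exponential, the procedure of Section 3 attains this order starting from $O(\varepsilon^{-2})$ observations. An honest two-stage procedure with such a pilot needs at least order $\varepsilon^{-13/5}(\log\varepsilon^{-1})^{6/5}$ observations on average.

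The lower bounds concern coverage over the whole class $\mathcal F$, and make no claim about procedures that are only asymptotically valid at each fixed density. The constants have not been optimized. We have not closed the logarithmic gap in (1.3), which does not affect Corollary 1.
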